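\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ev}[1]{\left\langle #1 \right\rangle}
\newcommand{\br}[1]{\left( #1 \right)}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\sqn}[1]{\left\lVert #1 \right\rVert^2}
\newcommand{\eqdef}{\overset{\text{def}}{=}}
\newcommand{\avemm}{\frac{1}{M}\sum_{m=1}^M}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{lemma}{Lemma}

\title{A One-Step Analysis of Local GD on Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Khaled, Mishchenko and Richt\'arik for local gradient descent on smooth convex functions with arbitrarily heterogeneous data. The proof bounds the distance a device has traveled since the last communication by its \emph{current} gradient. As a result, the averaged iterate satisfies the textbook inequality of gradient descent at every step, up to a fixed additive error, and nothing has to be summed over epochs. The assumptions, the range of stepsizes and the output point are those of the original theorem, and its two constants improve by factors of $4$ and $12$.
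\end{abstract}

\section{Introduction}

Consider $M$ devices that cooperate to solve
\begin{equation}
\label{eq:problem}
\min_{x\in\R^d}\left\{ f(x)\eqdef \avemm f_m(x)\right\},
\end{equation}
where device $m$ has access only to its own convex and $L$-smooth function $f_m$. Fix a minimizer $x_\ast$ of $f$. In federated learning the functions come from different users, so we assume no similarity between them. Their disagreement enters the analysis only through
\[
\sigma^2\eqdef\avemm\sqn{\nabla f_m(x_\ast)}.
\]

In \emph{Local Gradient Descent} (Algorithm~\ref{alg:local_gd}), the deterministic core of Federated Averaging~\cite{McMahan17}, each device runs gradient descent on its own function, and the models are averaged at intervals of at most $H$ steps. Khaled, Mishchenko and Richt\'arik~\cite[Theorem~1]{KMR19} proved that for any stepsize $0<\gamma\le\frac{1}{4LH}$, the mean $\bar x_T$ of the iterates over all devices and the first $T$ steps satisfies
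\begin{equation}
\label{eq:original}
f(\bar x_T)-f(x_\ast)\le\frac{2\sqn{x_0-x_\ast}}{\gamma T}+24\gamma^2\sigma^2H^2L.
\end{equation}
The resulting rate is now known to be tight~\cite{Patel24}. Our aim is a simpler proof of \eqref{eq:original}.

\begin{algorithm}[t]
\caption{Local Gradient Descent, as stated in \cite{KMR19}}
\label{alg:local_gd}
\begin{algorithmic}[1]
\REQUIRE Stepsize $\gamma>0$, integer communication times $0=t_0\le t_1\le\dots$, starting point $x_0$
\STATE Set $x_0^m=x_0$ on every device $m$
\FOR{$t=0,1,\dots$ and all devices $m$ in parallel}
\STATE $x_{t+1}^m=\begin{cases}
\frac1M\sum_{j=1}^M\big(x_t^j-\gamma\nabla f_j(x_t^j)\big) & \text{if } t\in\{t_1,t_2,\dots\},\\
x_t^m-\gamma\nabla f_m(x_t^m) & \text{otherwise.}
\end{cases}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The difficulty is that the devices drift apart between communications. If the gradients~\cite{Stich19} or their dissimilarity~\cite{Woodworth20,Wang21} are uniformly bounded, then so is the drift, and the analysis is short. With only $\sigma$ available, the drift depends on the trajectory. The proof in~\cite{KMR19} bounds it by the drifts and function gaps at earlier times, sums over an epoch (the steps between two communications), and solves for the total drift. The extensions to stochastic and decentralized methods~\cite{KMR20,Koloskova20,Gorbunov21} likewise compare a sum of drifts with a sum of function gaps, and the recent analysis under second-order heterogeneity~\cite{Patel26} couples the drift with the iterate error through a self-bounding recursion. Karimireddy et al.~\cite{Karimireddy20} instead treat a whole epoch as one step and bound the drift by the gradients at its start. Their guarantee concerns the communicated models rather than $\bar x_T$.

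We bound the drift by the gradients at the \emph{end} of the local paths, that is, at the current iterates. Co-coercivity supplies a negative term in these same gradients, so the drift is paid for in the step where it appears. We have not found this step-by-step argument in earlier analyses of local methods.

Several ingredients are borrowed. Tracking the averaged iterate follows Stich~\cite{Stich19}. Inequality~\eqref{eq:inner} below is \cite[Lemma~4]{KMR19} with the co-coercivity term retained. The closest idea we know of is in the analysis of Random Reshuffling by Mishchenko, Khaled and Richt\'arik~\cite[Theorem~3]{MKR20}, who retain the corresponding Bregman divergences in order to cancel a deviation summed over an epoch. Our path-length estimate is an elementary argument of Gr\"onwall type, run backward in time. Everything we use is proved below.

\section{Convergence of Local GD}

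\subsection{Assumptions and notation}

We work under the assumption made in~\cite{KMR19}.

\begin{asm}
\label{asm:main}
Problem~\eqref{eq:problem} has a minimizer $x_\ast$, and for every $m$ and all $x,y\in\R^d$,
\[
0\le f_m(x)-f_m(y)-\ev{\nabla f_m(y),x-y}\le\tfrac L2\sqn{x-y}.
\]
\end{asm}

Communication continues throughout the run, with bounded gaps: $t_p\to\infty$ and $H\eqdef\max_{p\ge0}(t_{p+1}-t_p)$ is finite. In particular, $H\ge1$. Write $g_t^m\eqdef\nabla f_m(x_t^m)$ and
\[
\hat x_t\eqdef\avemm x_t^m,\qquad
g_t\eqdef\avemm g_t^m,\qquad
r_t\eqdef\hat x_t-x_\ast,\qquad
\bar x_T\eqdef\frac1T\sum_{t=0}^{T-1}\hat x_t.
\]
Averaging preserves the mean, so $r_{t+1}=r_t-\gamma g_t$ for all $t$. The drift and the gradient error are
\[
V_t\eqdef\avemm\sqn{x_t^m-\hat x_t},\qquad
E_t\eqdef\avemm\sqn{g_t^m-\nabla f_m(x_\ast)}.
\]

We use one property of the schedule. Given $t$, let $s$ be the largest of the numbers $0,t_1+1,t_2+1,\dots$ that does not exceed $t$. Then for every $m$,\footnote{The proofs in~\cite{KMR19} index the method so that the devices agree at time $t_p$ rather than $t_p+1$. In that convention \eqref{eq:schedule} holds with $s$ the largest $t_p\le t$, so our results cover both readings.}
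\begin{equation}
\label{eq:schedule}
t-s\le H,\qquad x_s^m=\hat x_s,\qquad x_{i+1}^m=x_i^m-\gamma g_i^m\quad\text{for } s\le i<t.
\end{equation}

\subsection{Analysis}

Our main observation is that the drift at time $t$ can be bounded without reference to any earlier time.

\begin{lemma}
\label{lem:drift}
Let Assumption~\ref{asm:main} hold and $0<\gamma\le\frac1{4LH}$. Then for every $t\ge0$,
\[
V_t\le4\gamma^2H^2\br{E_t+\sigma^2}.
\]
\end{lemma}

A gradient step gains a multiple of $E_t$ in addition to the function gap. This gain absorbs the first part of the drift, and only the part due to $\sigma$ remains.

\begin{lemma}
\label{lem:step}
Let Assumption~\ref{asm:main} hold and $0<\gamma\le\frac1{4LH}$. Then for every $t\ge0$,
\begin{equation}
\label{eq:step}
\sqn{r_{t+1}}\le\sqn{r_t}-2\gamma\br{f(\hat x_t)-f(x_\ast)}+4\gamma^3\sigma^2H^2L.
\end{equation}
\end{lemma}

Telescoping \eqref{eq:step} gives \eqref{eq:original} with smaller constants.

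\begin{theorem}
\label{thm:main}
Let Assumption~\ref{asm:main} hold and $0<\gamma\le\frac1{4LH}$. Then for every $T\ge1$,
\begin{equation}
\label{eq:main}
f(\bar x_T)-f(x_\ast)\le\frac{\sqn{x_0-x_\ast}}{2\gamma T}+2\gamma^2\sigma^2H^2L.
\end{equation}
\end{theorem}

\subsection{Local GD vs GD}

Suppose that the devices communicate every $H$ steps, and fix a target accuracy $\epsilon>0$. Choose $\gamma$ so that $\frac1{\gamma H}=\max\{4L,\,2\sigma\sqrt{L/\epsilon}\}$. Each term in \eqref{eq:main} is then at most $\epsilon/2$ once the number of communication rounds satisfies
\[
\frac TH\ge\frac{\sqn{x_0-x_\ast}}{\epsilon}\max\left\{4L,\;2\sigma\sqrt{\frac L\epsilon}\right\}.
\]
For $\epsilon\ge\frac{\sigma^2}{4L}$ this is the complexity of gradient descent up to a constant, which recovers the conclusion drawn in~\cite{KMR19}.

Lemma~\ref{lem:step} shows that the resemblance holds at each step, since without its last term \eqref{eq:step} is the usual inequality for gradient descent. For example, linear convergence to a neighborhood, known from~\cite{Koloskova20,Gorbunov21}, follows with no further estimate of the drift.

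\begin{corollary}
\label{cor:sc}
In the setting of Theorem~\ref{thm:main}, if the average $f$ is $\mu$-strongly convex with $\mu>0$, then
\[
\sqn{\hat x_T-x_\ast}\le(1-\gamma\mu)^T\sqn{x_0-x_\ast}+\frac{4\gamma^2\sigma^2H^2L}{\mu}.
\]
\end{corollary}

\subsection{One step vs one epoch}

The proof in~\cite{KMR19} passes from the gradients at $x_t^m$ to those at $\hat x_t$ in order to compare them with the function gap, and each such passage brings $V_t$ back. We never evaluate a gradient at $\hat x_t$. Together with Lemma~\ref{lem:drift}, this removes three parts of that proof.
\begin{itemize}
\item The bound on $\sqn{g_t}$ by the drift and the function gap \cite[Lemma~3]{KMR19} is replaced by Jensen's inequality, $\sqn{g_t}\le E_t$.
\item The epoch estimate \cite[Lemma~2]{KMR19} needs a weighted three-term splitting of each gradient, a recursion for $V_t$ over the history of the epoch, and a double sum. It is replaced by the scalar inequality \eqref{eq:length} for the length of one path.
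\item The final sum is not regrouped by epochs. In particular, $T$ need not be a communication time, as the proof in~\cite{KMR19} requires.
\end{itemize}
The path-length estimate uses exact gradients, and we make no claim about the stochastic extensions.

\clearpage
\part*{Supplementary Material}

\section{Proofs}

We need two textbook consequences of Assumption~\ref{asm:main} \cite[Theorem~2.1.5]{Nesterov04}, both also used in~\cite{KMR19}: each $\nabla f_m$ is $L$-Lipschitz, and the co-coercivity inequality
\begin{equation}
\label{eq:coco}
f_m(x)\ge f_m(y)+\ev{\nabla f_m(y),x-y}+\tfrac1{2L}\sqn{\nabla f_m(x)-\nabla f_m(y)}
\end{equation}
holds for all $x,y$. For completeness, \eqref{eq:coco} follows by substituting $z=x-\frac1L\br{\nabla f_m(x)-\nabla f_m(y)}$ into
\[
f_m(y)+\ev{\nabla f_m(y),z-y}\le f_m(z)\le f_m(x)+\ev{\nabla f_m(x),z-x}+\tfrac L2\sqn{z-x},
\]
and the Lipschitz property follows by comparing \eqref{eq:coco} with the upper bound in Assumption~\ref{asm:main}.

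\begin{proof}[\textbf{Proof of Lemma~\ref{lem:drift}}]
Take $s$ as in \eqref{eq:schedule}, fix $m$, and let $\ell\eqdef\gamma\sum_{i=s}^{t-1}\norm{g_i^m}$ be the length of the path $x_s^m,\dots,x_t^m$. Every point of this path is within distance $\ell$ of $x_t^m$, so $\norm{g_i^m}\le\norm{g_t^m}+L\ell$ for $s\le i<t$. The path has at most $H$ steps, hence
\begin{equation}
\label{eq:length}
\ell\le\gamma H\br{\norm{g_t^m}+L\ell}\le\gamma H\norm{g_t^m}+\frac\ell4.
\end{equation}
Thus $\norm{x_t^m-\hat x_s}\le\ell\le\frac43\gamma H\norm{g_t^m}$. Since the mean $\hat x_t$ minimizes the average squared distance to the points $x_t^m$,
\[
V_t\le\avemm\sqn{x_t^m-\hat x_s}\le\frac{2\gamma^2H^2}{M}\sum_{m=1}^M\sqn{g_t^m}\le4\gamma^2H^2\br{E_t+\sigma^2},
\]
where the last step uses $\sqn{g_t^m}\le2\sqn{g_t^m-\nabla f_m(x_\ast)}+2\sqn{\nabla f_m(x_\ast)}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:step}}]
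Expand $f_m$ around $x_t^m$, from above by Assumption~\ref{asm:main} and from below by \eqref{eq:coco}:
\begin{align*}
f_m(\hat x_t)&\le f_m(x_t^m)+\ev{g_t^m,\hat x_t-x_t^m}+\tfrac L2\sqn{x_t^m-\hat x_t},\\
f_m(x_\ast)&\ge f_m(x_t^m)+\ev{g_t^m,x_\ast-x_t^m}+\tfrac1{2L}\sqn{g_t^m-\nabla f_m(x_\ast)}.
\end{align*}
Subtracting and averaging over $m$ gives
\begin{equation}
\label{eq:inner}
f(\hat x_t)-f(x_\ast)\le\ev{g_t,r_t}+\frac L2V_t-\frac1{2L}E_t.
\end{equation}
The vectors $\nabla f_m(x_\ast)$ average to $\nabla f(x_\ast)=0$, so $\sqn{g_t}\le E_t$ by Jensen's inequality. We expand $\sqn{r_{t+1}}=\sqn{r_t}-2\gamma\ev{g_t,r_t}+\gamma^2\sqn{g_t}$, then apply \eqref{eq:inner} and Lemma~\ref{lem:drift}:
\begin{align*}
\sqn{r_{t+1}}-\sqn{r_t}+2\gamma\br{f(\hat x_t)-f(x_\ast)}
&\le\gamma LV_t-\frac\gamma LE_t+\gamma^2E_t\\
&\le4\gamma^3\sigma^2H^2L-\frac\gamma L\br{1-\gamma L-4\gamma^2L^2H^2}E_t.
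\end{align*}
The last bracket is at least $\frac12$ because $\gamma L\le\gamma LH\le\frac14$, so the term in $E_t$ can be dropped.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Sum \eqref{eq:step} over $t=0,\dots,T-1$ and divide by $2\gamma T$. By convexity of $f$,
\[
f(\bar x_T)-f(x_\ast)\le\frac1T\sum_{t=0}^{T-1}\br{f(\hat x_t)-f(x_\ast)}\le\frac{\sqn{r_0}-\sqn{r_T}}{2\gamma T}+2\gamma^2\sigma^2H^2L,
\]
which implies \eqref{eq:main} since $r_0=x_0-x_\ast$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:sc}}]
Strong convexity gives $f(\hat x_t)-f(x_\ast)\ge\frac\mu2\sqn{r_t}$, so \eqref{eq:step} yields
\[
\sqn{r_{t+1}}\le(1-\gamma\mu)\sqn{r_t}+4\gamma^3\sigma^2H^2L.
\]
Since $0<\gamma\mu\le\gamma L<1$, we may iterate this inequality and bound the geometric series by $\frac1{\gamma\mu}$.
\end{proof}

\end{document}
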